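\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\nrm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Nrm}[1]{\Big|\!\Big|\!\Big|#1\Big|\!\Big|\!\Big|}

\begin{document}
\title{Dynamic Federated Learning with Optimized Aggregation Windows: The Minimax Rate for Every Drift and Resource Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose windowed cooperative edge-assisted federated learning ({\tt W-CE-FL}) for non-convex losses that drift over time. {\tt W-CE-FL} keeps the local training of the {\tt CE-FL} method of Ganguly \emph{et al.} and changes only its aggregation weights, which are optimized jointly over devices and over windows of rounds. We bound the cumulative squared gradient norm by a multiple of an explicit quantity $\RR$, computed from the timing of the drift, the data dissimilarity, and the noise and number of local iterations of each device in each round. Dropouts are allowed. The bound is never worse in order than the best tuning of the {\tt CE-FL} bound, and it can be smaller by a factor of order $\sqrt T$ over $T$ rounds. We then show that, under additive gradient dissimilarity, no stochastic gradient method can beat $\RR$ by more than an absolute constant. This holds separately for every schedule. Finally, for light-tailed noise, we give an event-triggered rule that comes within the square root of a logarithm of $\RR$ without knowing the drift or the future schedule.
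\end{abstract}

\section{Introduction}
\noindent Data at the network edge keeps changing while a machine learning (ML) model is trained on it. The model is also in use during training, so its quality matters in every round. The resources for training change as well: devices drop out, mini-batches shrink and grow, and data moves to edge servers.

Ganguly \emph{et al.}~\cite{cefl} captured much of this setting in cooperative edge-assisted dynamic federated learning ({\tt CE-FL}). Their main theorem \cite[Theorem~1]{cefl} bounds the average squared gradient of the current global loss $F^{(t)}$ at the current model $\x^{(t)}$. With the best step sizes, it gives
\begin{equation}\label{eq:old}
\sum_{t=0}^{T-1}\E\|\nabla F^{(t)}(\x^{(t)})\|^2=\mathcal O\Big(B+\sqrt{B\textstyle\sum_{t}\sigma_t^2}\Big).
\end{equation}
Here $B$ is the smoothness constant times the sum of the initial loss gap and the total drift, and $\sigma_t^2$ is the variance of the aggregated gradient in round $t$. Bounds of this kind serve as objectives for allocating network resources, so their dependence on the whole resource schedule matters. We determine the best possible dependence.

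\subsection{Motivations and Challenges}
The guarantee \eqref{eq:old} leaves four issues open.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} It is dominated by the noisiest rounds. One would like to give those rounds little weight. However, the usual descent argument then says little about the gradients in them, which still count in \eqref{eq:old}.
\item\label{c2} It requires every device to respond and weights each one by its share of the data. Favoring accurate devices lowers the variance, but creates a bias that does not average out over time.
\item\label{c3} It treats early and late drift alike, and it comes with no lower bound. A designer cannot tell whether a schedule is bad or is only analyzed loosely.
\item\label{c4} Its tuning requires advance knowledge of the drift.
\end{enumerate}
Our answer to \ref{c1} is that, under one-sided drift, the gradient at a point can change only when the loss at that point stays below what the drift allows. The descent argument usually discards this slack. We keep it and use it to control the \emph{largest} gradient in a window of rounds. The weights inside the window are then free, and \ref{c2} becomes a convex program. The dual of that program supplies the hard instances for \ref{c3}. Testing all recent windows, instead of fixing them in advance, addresses \ref{c4}.

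\subsection{Related Work}
\textbf{Federated Learning with Drift.} The closest work is \cite{cefl}, which builds on the drift model of \cite{psl}, the proximal local updates of \cite{fedprox}, and the normalization of \cite{fednova}. Detection and restarts under unknown drift are studied in \cite{masterfl}. For convex losses with regular data arrivals and constant client-wise drift speeds, Dorn \emph{et al.}~\cite{dorn} optimize client-specific memories and give nearly matching lower bounds. Demidovich and Richt\'arik~\cite{demidovich} obtain minimax windows, up to conditioning, for drifting linear regression with irregular arrivals. We treat non-convex losses, with drift, noise and availability that vary arbitrarily from round to round.

\textbf{Online Non-Convex Optimization.} The left side of \eqref{eq:old} is the local regret of \cite{hazan} without smoothing. Guan \emph{et al.}~\cite{guan} show that online stochastic gradient descent (SGD) is optimal for it at a fixed noise level and a given total variation. Thus \eqref{eq:old} is the right order for uniform schedules. Fahrbach \emph{et al.}~\cite{fahrbach} analyze step-size-weighted gradient norms under drift, and Zhang \emph{et al.}~\cite{zhang} adapt step sizes to time-varying noise for a fixed loss. Zhuang \emph{et al.}~\cite{zhuang} learn the step size online for a fixed loss. To our knowledge, no earlier result gives the optimal unweighted sum for a prescribed non-uniform schedule, even with a single device.

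\textbf{Heterogeneous Resources without Drift.} For fixed local losses, control variates, momentum and stored updates remove the effects of dissimilarity or of temporary absence \cite{scaffold,cheng,mifa}. Tyurin~\cite{tyurin} finds tight time complexities under arbitrary computation dynamics. Su \emph{et al.}~\cite{su} find the error floor caused by adversarial dropouts, and Kuruzov \emph{et al.}~\cite{kuruzov} design aggregation weights that balance bias and noise. Our results complement these: the local losses here may change between rounds, as they do under data offloading, and every iterate is charged.

\textbf{Borrowed Techniques.} The chi-square measure of weighting bias appears in \cite{fednova}. The duality between linear estimators and hardest pairs of instances is due to Donoho~\cite{donoho}. Our lower bounds use independent blocks of rounds, as in \cite{besbes}. One of them uses hidden directions, a bounded embedding and a rarely informative oracle, as in \cite{carmon,arjevani}. The multiscale tests follow the ideas of \cite{lepski,baby,mazzetto}.

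\subsection{Outline and Summary of Contributions}
\begin{itemize}[leftmargin=4mm]
\item We prove a convergence theorem for general aggregation windows and weights (Theorem~\ref{thm:general}). Uniform weights recover the bound of \cite{cefl} up to absolute constants.
\item We optimize the windows and weights and obtain the rate $\RR$ (Corollary~\ref{cor:opt}). It improves polynomially on \eqref{eq:old} under uneven mini-batches, uneven devices, or late drift. It also covers dropouts.
\item We prove a matching lower bound for every schedule, with no logarithmic gap (Theorem~\ref{thm:lower}).
\item We remove the advance knowledge of the drift and the schedule, at the cost of the square root of a logarithm (Theorem~\ref{thm:adaptive}).
\end{itemize}
Sec.~\ref{sec:model} sets up the model. Secs.~\ref{sec:conv}--\ref{sec:adaptive} state and discuss the results, and the appendices contain the proofs.

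\section{System Model and Machine Learning Task}\label{sec:model}
\subsection{Dynamic Model Tracking Problem}
Following \cite{cefl}, we call both the devices and the edge servers data processing units (DPUs), and index them by $i$. In round $t\in[T]=\{0,\dots,T-1\}$, after offloading, DPU $i$ holds a share $p_i^{(t)}>0$ of the data and has a local loss $F_i^{(t)}:\mathbb R^P\to\mathbb R$. DPUs without data are omitted from that round. The shares sum to one, and the global loss is $F^{(t)}=\sum_ip_i^{(t)}F_i^{(t)}$. The losses are fixed in advance but unknown.

The initial model $\x^{(0)}$ is given, and $\x^{(t)}$ is formed before round $t$ starts. We measure performance by
\[
\mathsf{Reg}=\sum_{t\in[T]}\|\nabla F^{(t)}(\x^{(t)})\|^2 .
\]
The quantity bounded in \cite[Theorem~1]{cefl} is $\E[\mathsf{Reg}]/T$.

\subsection{Distributed Model Training in {\tt W-CE-FL}}
DPU $i$ performs $\gamma_i^{(t)}\in\{0,1,\dots\}$ local iterations in round $t$. The pair $(i,t)$ is \emph{active} if $\gamma_i^{(t)}\ge1$, and is a dropout otherwise. Local training is that of {\tt CE-FL}. With step size $\eta>0$ and proximal parameter $\mu\ge0$, an active DPU starts at $\x_i^{(t,0)}=\x^{(t)}$ and computes
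\begin{align}
\x_i^{(t,\ell+1)}&=\x_i^{(t,\ell)}-\eta\big(\widetilde\nabla F_i^{(t)}(\x_i^{(t,\ell)})+\mu(\x_i^{(t,\ell)}-\x^{(t)})\big),\qquad 0\le\ell<\gamma_i^{(t)},\label{eq:local}\\
\dd_i^{(t)}&=\frac{\sum_\ell a_{i,\ell}^{(t)}\widetilde\nabla F_i^{(t)}(\x_i^{(t,\ell)})}{\sum_\ell a_{i,\ell}^{(t)}},\qquad a_{i,\ell}^{(t)}=(1-\eta\mu)^{\gamma_i^{(t)}-1-\ell},
\end{align}
where $\widetilde\nabla$ denotes a stochastic gradient. With $L$ the smoothness constant of the global loss, the aggregator sets
\begin{equation}\label{eq:agg}
\x^{(t+1)}=\x^{(t)}-\frac1{20L}\sum_i\lambda_i^{(t)}\dd_i^{(t)}.
\end{equation}
The weights $\lambda_i^{(t)}\ge0$ are deterministic and vanish on dropouts. {\tt CE-FL} with scaling factor $\vartheta$ is the choice $\lambda_i^{(t)}=20L\vartheta\eta p_i^{(t)}$. Once the weights are fixed, \eqref{eq:agg} needs no additional messages or memory, so the aggregation point can still move between rounds.

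\section{ML Convergence Analysis of {\tt W-CE-FL}}\label{sec:conv}
\begin{assumption}[Smoothness]\label{as:smooth}
Each $F^{(t)}$ has an $L$-Lipschitz gradient. Each $F_i^{(t)}$ has an $\bar L$-Lipschitz gradient, where $\bar L\ge L>0$.
\end{assumption}
\begin{assumption}[Gradient Noise]\label{as:noise}
Conditionally on all earlier gradient evaluations, $\widetilde\nabla F_i^{(t)}(\x)$ has mean $\nabla F_i^{(t)}(\x)$ and mean squared error at most $(s_i^{(t)})^2$.
\end{assumption}
\begin{assumption}[Bounded Dissimilarity]\label{as:diss}
There are $\zeta_1\ge1$ and $\zeta_2\ge0$ such that $\sum_ip_i^{(t)}\|\nabla F_i^{(t)}(\x)\|^2\le\zeta_1\|\nabla F^{(t)}(\x)\|^2+\zeta_2$ for all $t$ and $\x$.
\end{assumption}
\begin{assumption}[Global Drift]\label{as:drift}
There are $F^*$, $\Delta^{(0)}>0$ and $\Delta^{(1)},\dots,\Delta^{(T-1)}\ge0$ such that $F^{(t)}\ge F^*$ for all $t$, $F^{(0)}(\x^{(0)})-F^*\le\Delta^{(0)}$, and $F^{(t)}\le F^{(t-1)}+\Delta^{(t)}$ pointwise for $t\ge1$.
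\end{assumption}
We call $B^{(t)}=L\sum_{t'\le t}\Delta^{(t')}$ the \emph{budget} at round $t$, and write $B=B^{(T-1)}$. We call $(p_i^{(t)},\gamma_i^{(t)},s_i^{(t)})_{i,t}$ the \emph{schedule}. The case $\zeta_1=1$ is the usual additive condition $\sum_ip_i^{(t)}\|\nabla F_i^{(t)}-\nabla F^{(t)}\|^2\le\zeta_2$.

With $\bar L=L$, these are the four properties on which the proof in \cite{cefl} rests. Their data variability assumption gives Assumption~\ref{as:noise} \cite[Proposition~1]{cefl}. Summing their drift condition over the DPUs gives Assumption~\ref{as:drift}, which does not charge for data that merely moves between DPUs.\footnote{Negative drift, which \cite{cefl} permits, reduces to our case. Put $\tilde B^{(t)}=\min_{t'\ge t}B^{(t')}$ and subtract $(B^{(t)}-\tilde B^{(t)})/L$ from the losses of round $t$. The gradients are unchanged, the global losses stay above $F^*$, and the budgets become $\tilde B^{(t)}\le B^{(t)}$, which are nondecreasing.}

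Let $\gamma_{\max}\ge1$ bound all $\gamma_i^{(t)}$. For our algorithms we require
\begin{equation}\label{eq:step}
\eta\mu\gamma_{\max}\le\tfrac12,\qquad \kappa\triangleq\eta\bar L(\gamma_{\max}-1)\le\frac1{32\sqrt{\zeta_1}} .
\end{equation}
For an active pair, we measure the noise and the error due to local iterations by
\[
v_i^{(t)}=\frac{(s_i^{(t)})^2}{\gamma_i^{(t)}},\qquad \omega_i^{(t)}=\kappa^2\zeta_2+\eta^2\bar L^2(\gamma_i^{(t)}-1)(s_i^{(t)})^2 .
\]
Let $\omega_{\max}$ be the largest $\omega_i^{(t)}$. It is proportional to $\eta^2$. In a round without dropouts, $\sigma_t^2=\sum_i(p_i^{(t)})^2v_i^{(t)}$.

\begin{definition}[Resolution of a Window]\label{def:rho}
A window $I$ is a set of consecutive rounds. A weighting $\lambda$ of $I$ consists of numbers $\lambda_i^{(t)}\ge0$, $t\in I$, that vanish on dropouts and have total sum one. Put $\lambda^{(t)}=\sum_i\lambda_i^{(t)}$ and
\[
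V(\lambda)=\sum_{t\in I}\sum_i(\lambda_i^{(t)})^2v_i^{(t)},\qquad
\chi^{(t)}=\Big(\sum_i\frac{(\lambda_i^{(t)}-\lambda^{(t)}p_i^{(t)})^2}{p_i^{(t)}}\Big)^{1/2},\qquad
\chi(\lambda)=\sum_{t\in I}\chi^{(t)} .
\]
Sums involving $v$ or $\omega$ run over active pairs only. A weighting is admissible if $64(\zeta_1-1)\chi(\lambda)^2\le1$. The resolution of $I$ is
\begin{equation}\label{eq:rho}
\rho(I)=\min\{V(\lambda)+\zeta_2\chi(\lambda)^2:\ \lambda\text{ is an admissible weighting of }I\},
\end{equation}
with $\rho(I)=\infty$ if there is no such weighting.
\end{definition}
Problem \eqref{eq:rho} is convex. Informally, $\rho(I)$ is the smallest squared gradient that the network can detect during $I$. We also write
\[
r(\lambda)=V(\lambda)+\zeta_2\chi(\lambda)^2+\sum_{t\in I}\sum_i\lambda_i^{(t)}\omega_i^{(t)} .
\]
Our general result is the following (proof in Appendix~\ref{app:general}).

\begin{theorem}[General Convergence of {\tt W-CE-FL}]\label{thm:general}
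Let Assumptions~\ref{as:smooth}--\ref{as:drift} and \eqref{eq:step} hold. Partition $[T]$ into consecutive windows $I_1,I_2,\dots$. Let each $I_j$ be either \emph{used}, with an admissible weighting $\lambda_j$ in \eqref{eq:agg}, or \emph{idle}, with all weights zero. Put
\[
M_j=\max_{t\in I_j}\E\|\nabla F^{(t)}(\x^{(t)})\|^2,\qquad Q_j=B^{(\max I_j)}+2\sum_{l\le j,\ I_l\text{ used}}r(\lambda_l).
\]
Then $\sum_{l\le j,\ I_l\text{ used}}M_l\le90Q_j$ for every $j$, and $M_j\le2Q_j$ for every idle $I_j$.
\end{theorem}

The theorem controls the worst round of each window, even if that round has zero weight. To compare it with \cite{cefl}, suppose there are no dropouts and $h=1/(20L\vartheta\eta)$ is an integer dividing $T$. Then {\tt CE-FL} uses the weighting $p_i^{(t)}/h$ on windows of length $h$. This weighting has $\chi=0$, so
\[
\frac{\E[\mathsf{Reg}]}T\le\frac{4.5B}{L\vartheta\eta T}+\frac{3600L\vartheta\eta}T\sum_t\sigma_t^2+\frac{180}T\sum_{t,i}p_i^{(t)}\omega_i^{(t)} .
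\]
Up to absolute constants, the three terms are the terms $(a)+(b)$, $(c)$ and $(d)+(e)$ of \cite[Theorem~1]{cefl}. We now choose better windows and weights.

\begin{definition}[Critical Windows and the Rate $\RR$]\label{def:R}
Split $[T]$ into consecutive epochs $\mathcal E_1,\mathcal E_2,\dots$ as follows. Let $\beta_k$ be the budget at the first round of $\mathcal E_k$. The next epoch starts at the first round whose budget exceeds $2\beta_k$.

For $h\in\{1,2,4,\dots\}$, cut $\mathcal E_k$ from the left into windows of $h$ rounds. The last window has between $1$ and $h$ rounds, and the others are called inner. The critical length $h_k$ is the smallest such $h$ for which
\begin{equation}\label{eq:critical}
\sum_{I\text{ inner}}\rho(I)\le\beta_k .
\end{equation}
The rate is $\RR=\sum_kh_k\beta_k$.
\end{definition}
The length $h_k$ exists because the sum is empty when $h\ge|\mathcal E_k|$. The next result is proved in Appendix~\ref{app:cor}.

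\begin{corollary}[Convergence with Optimized Windows]\label{cor:opt}
Under the conditions of Theorem~\ref{thm:general}, choose $\eta$ so that also $T\omega_{\max}\le B^{(0)}$. In each epoch $\mathcal E_k$, use the inner windows of length $h_k$ with weightings that attain \eqref{eq:rho}, and leave the last window idle. Then
\[
\E[\mathsf{Reg}]\le736\,\RR .
\]
If there are no dropouts, then $\rho(I)\le(\sum_{t\in I}\sigma_t^{-2})^{-1}$ for every window $I$, and
\begin{equation}\label{eq:closed}
\RR\le\sum_k\Big(\beta_k+2\sqrt{\beta_k\textstyle\sum_{t\in\mathcal E_k}\sigma_t^2}\Big)\le2B+3\sqrt{B\textstyle\sum_t\sigma_t^2}.
\end{equation}
\end{corollary}
A local step size of order $T^{-1/2}$ meets the condition on $\eta$. By \eqref{eq:closed}, the new bound is never worse in order than \eqref{eq:old}. The following examples show how much better it can be. In the first three, $B^{(0)}=1$ and $B\le2$, so there is one epoch and $\RR=h_1$.
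\begin{enumerate}[leftmargin=5mm]
\item \emph{Uneven mini-batches.} Let $\sigma_t^2=1$ in odd rounds and $\sigma_t^2=1/T$ in even rounds. Every two-round window has $\rho\le1/T$, so $\RR\le2$. The bound \eqref{eq:old} has order $\sqrt T$.
\item \emph{Uneven DPUs.} A server with exact gradients and a device with $v=1$ each hold half of the data, and $\zeta_1=1$. A total weight $q$ on the device costs at least $q^2/|I|+\zeta_2(1-2q)^2$, with equality for weights constant in time. Hence $\rho(I)=(4|I|+1/\zeta_2)^{-1}$ and $\RR=\Theta(1+\min\{T\zeta_2,\sqrt T\})$. The bound \eqref{eq:old} has order $\sqrt T$ for every $\zeta_2$.
\item \emph{Dropouts.} In each round, DPUs of total share $\pi\le1/2$ are absent, the others are exact, and $\zeta_1=1$. Then $\rho(I)=\zeta_2\pi/(1-\pi)$ and $\RR/T=\Theta(1/T+\min\{1,\pi\zeta_2\})$. This is a floor of the kind found in \cite{su}. The bound \eqref{eq:old} does not apply.
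\item \emph{Late drift.} Let $\sigma_t=1$, and let the budget rise from $1$ to $\sqrt T$ only in the last $\sqrt T$ rounds. The first inequality in \eqref{eq:closed} gives $\RR=\mathcal O(\sqrt T)$. The bound \eqref{eq:old} has order $T^{3/4}$.
\end{enumerate}

\section{Limits of Network-Aware Model Training}\label{sec:lower}
\noindent We next compare {\tt W-CE-FL} with all methods that use the same resources. A \emph{method} is any randomized procedure that knows the schedule, the budgets and all constants. It fixes $\x^{(t)}$ from what it has seen before round $t$. During round $t$, it requests at most $\gamma_i^{(t)}$ stochastic gradients of each $F_i^{(t)}$, at arbitrary and adaptively chosen points. Communication, memory and other computation are free. The proof of the next theorem is in Appendix~\ref{app:lower}.

\begin{theorem}[Optimality for Every Schedule]\label{thm:lower}
Fix any $T$, $L$, $\zeta_1$, $\zeta_2$, schedule and budgets, and let $\RR$ be the resulting rate. For each class below and every method, the class contains an instance on which
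\[
\E[\mathsf{Reg}]\ge\RR/8192 .
\]
\begin{enumerate}[label=(\roman*)]
\item When $\zeta_1=1$: the instances satisfying Assumptions~\ref{as:smooth}--\ref{as:drift} with $\bar L=L$, in a sufficiently large dimension that does not depend on the method.
\item For any $\zeta_1$: the one-dimensional instances with Gaussian noise satisfying Assumptions~\ref{as:smooth}--\ref{as:drift} with $\bar L=L/\min_{i,t}p_i^{(t)}$ and with $\zeta_1$ replaced by $1+64(\zeta_1-1)$.
\end{enumerate}
\end{theorem}

Thus, for $\zeta_1=1$ and every $\bar L\ge L$, the dimension-free minimax value of $\E[\mathsf{Reg}]$ lies between $\RR/8192$ and $736\RR$. No regularity of the drift or of the schedule is needed. In this class, momentum, control variates, and larger local steps can gain at most a constant factor over a good choice of scalar weights.

\begin{remark}[Balanced Networks]\label{rem:balanced}
Suppose there are no dropouts and $0<p_i^{(t)}v_i^{(t)}\le Kp_{i'}^{(t)}v_{i'}^{(t)}$ for all $i,i',t$. Then $\RR$ is optimal within a factor $\mathcal O(\sqrt K)$ for all $\zeta_1,\zeta_2$, with $\bar L=L$.

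To see this, let $\rho^\circ$ and $\RR^\circ$ correspond to $(\zeta_1,\zeta_2)=(1,0)$, so that $\rho^\circ(I)=(\sum_{t\in I}\sum_i1/v_i^{(t)})^{-1}$. Since $\sigma_t^2\sum_i1/v_i^{(t)}\le K$, we have $\rho\le K\rho^\circ$. Lemma~\ref{lem:scale} then gives $\RR\le2\sqrt K\RR^\circ$. The instances of Theorem~\ref{thm:lower}(i) for $\RR^\circ$ have identical local losses, so they satisfy Assumption~\ref{as:diss} for all $\zeta_1,\zeta_2$. If the shares are constant in time, they also satisfy the DPU-wise drift condition of \cite{cefl}, with drift $p_i\Delta^{(t)}$ at DPU $i$.
\end{remark}

\begin{remark}[Scope]
For $\zeta_1>1$ and unbalanced networks, we prove optimality only with the enlarged constants of part (ii). Also, Theorem~\ref{thm:lower} concerns the gradient access of Assumption~\ref{as:noise} and the drift of Assumption~\ref{as:drift}. It does not rule out gains from further structure, such as fixed local losses or full passes over a finite dataset.
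\end{remark}

\section{Event-Triggered Aggregation under Unknown Drift}\label{sec:adaptive}
\noindent Corollary~\ref{cor:opt} plans its windows in advance. We now let the received gradients select them, under a stronger condition on the noise.

\begin{assumption}[Light Tails]\label{as:tails}
The error $\n$ of each stochastic gradient of $F_i^{(t)}$ satisfies $\E[\exp(\|\n\|^2/(s_i^{(t)})^2)\mid\text{past}]\le\exp(1)$, with $\n=0$ if $s_i^{(t)}=0$.
\end{assumption}
Fix $\delta\in(0,1)$ and an upper bound $\Gamma$ on $\sum_{t,i}\gamma_i^{(t)}$. Put
\begin{equation}\label{eq:Lambda}
\Lambda=2\Big(1+\sqrt{3\ln\tfrac{T^2+\Gamma}{\delta}}\Big)^2,\qquad
r_\Lambda(\lambda)=\Lambda V(\lambda)+\zeta_2\chi(\lambda)^2+\Lambda\sum_{t,i}\lambda_i^{(t)}\omega_i^{(t)} .
\end{equation}
For each window $J$ that has an admissible weighting, fix one that minimizes $r_\Lambda$. Let $r_J$ be the minimum and let $\hat\g_J=\sum_{t\in J}\sum_i\lambda_i^{(t)}\dd_i^{(t)}$ be the resulting estimate.

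\textbf{Aggregation Rule.} At the end of round $t$, examine all such windows that end at $t$ and start after the most recent update round (if any). If one of them has $\|\hat\g_J\|>64\sqrt{r_J}$, take the shortest, set $\x^{(t+1)}=\x^{(t)}-\hat\g_J/(20L)$, and call $t$ an update round. Otherwise set $\x^{(t+1)}=\x^{(t)}$.

The rule uses neither $F^*$ nor the budgets. About future rounds it needs only $T$, $\Gamma$ and $\gamma_{\max}$. It does store the vectors received since the last update, and it solves one convex program per examined window. Its guarantee is proved in Appendix~\ref{app:adaptive}.

\begin{theorem}[Convergence under Unknown Drift]\label{thm:adaptive}
Let Assumptions~\ref{as:smooth}--\ref{as:tails} and \eqref{eq:step} hold. There is an absolute constant $C$ such that, with probability at least $1-\delta$, the event-triggered rule satisfies
\[
\mathsf{Reg}\le C\big(\sqrt\Lambda\,\RR+\Lambda T\omega_{\max}\big).
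\]
\end{theorem}
The second term is proportional to $\eta^2$, and it vanishes when $\gamma_{\max}=1$.

\section{Conclusion and Future Work}
\noindent We replaced the convergence bound of {\tt CE-FL} by a rate that, under additive dissimilarity, is minimax optimal for every drift and resource schedule. Attaining it requires only new aggregation weights. Natural next steps are to use $\RR$ as the learning cost in network orchestration, to find the exact rate for unbalanced networks with a separate drift bound at each DPU, and to extend Theorem~\ref{thm:adaptive} to noise with only a finite variance.

\appendices
\section{Notation and Basic Facts Used in the Proofs}
Write $\g_t=\nabla F^{(t)}(\x^{(t)})$. Let $\n_i^{(t,\ell)}$ be the error of the stochastic gradient in \eqref{eq:local}, and put $\bar\n_i^{(t)}=\sum_\ell a_{i,\ell}^{(t)}\n_i^{(t,\ell)}/\sum_\ell a_{i,\ell}^{(t)}$. By \eqref{eq:step}, $1/2\le a_{i,\ell}^{(t)}\le1$. Hence
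\begin{equation}\label{eq:coef}
\textstyle\sum_\ell(a_{i,\ell}^{(t)})^2\big/\big(\sum_\ell a_{i,\ell}^{(t)}\big)^2\le2/\gamma_i^{(t)} .
\end{equation}
Gradients grow at most linearly, so by induction all iterates have finite second moments. The definition of the epochs gives
\begin{equation}\label{eq:geo}
\beta_k\le B^{(t)}\le2\beta_k\quad(t\in\mathcal E_k),\qquad\textstyle\sum_{l\le k}\beta_l\le2\beta_k .
\end{equation}

We use two standard consequences of smoothness. If $H\ge0$ has a $K$-Lipschitz gradient, then evaluating $H$ at $\x-\nabla H(\x)/K$ gives
\begin{equation}\label{eq:self}
\|\nabla H(\x)\|^2\le2KH(\x).
\end{equation}
If $F$ has an $L$-Lipschitz gradient and $\g=\nabla F(\y)$, then for every $\hat\g$,
\begin{equation}\label{eq:descent}
L\Big(F\big(\y-\tfrac{\hat\g}{20L}\big)-F(\y)\Big)\le-\frac{\langle\g,\hat\g\rangle}{20}+\frac{\|\hat\g\|^2}{800}\le\frac{\|\hat\g-\g\|^2-\|\g\|^2}{40}.
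\end{equation}
For $t\ge1$, define the \emph{slack} $S^{(t)}(\x)=L\big(F^{(t-1)}(\x)+\Delta^{(t)}-F^{(t)}(\x)\big)\ge0$.

\begin{lemma}[Slack Controls Gradient Changes]\label{lem:slack}
For $t'\le t''$ and every $\x$,
\[
\|\nabla F^{(t')}(\x)-\nabla F^{(t'')}(\x)\|^2\le4\sum_{t'<t\le t''}S^{(t)}(\x).
\]
\end{lemma}
\begin{proof}
The function $H=L^{-1}\sum_{t'<t\le t''}S^{(t)}$ is nonnegative and equals $F^{(t')}-F^{(t'')}$ plus a constant. Apply \eqref{eq:self} with $K=2L$.
\end{proof}

For any $\Lambda\ge1$, define $r_\Lambda$ as in \eqref{eq:Lambda}, so that $r_1=r$. Let $\rho_\Lambda$ be \eqref{eq:rho} with $\Lambda V$ in place of $V$, and let $h_{k,\Lambda}$ be the corresponding critical lengths.

\begin{lemma}[Scaling of the Noise]\label{lem:scale}
$h_{k,\Lambda}\le2\sqrt\Lambda\,h_k$.
\end{lemma}
\begin{proof}
Let $N$ be a power of two with $\sqrt\Lambda\le N\le2\sqrt\Lambda$. An inner window $I$ of length $Nh_k$ is a union of $N$ inner windows $I_l$ of length $h_k$. These have finite resolution, with optimal weightings $\lambda_l$. The weighting $\lambda=N^{-1}\sum_l\lambda_l$ has $\chi(\lambda)=N^{-1}\sum_l\chi(\lambda_l)$. It is therefore admissible, and $\chi(\lambda)^2\le\sum_l\chi(\lambda_l)^2$. Also $\Lambda V(\lambda)=\Lambda N^{-2}\sum_lV(\lambda_l)\le\sum_lV(\lambda_l)$. Thus $\rho_\Lambda(I)\le\sum_l\rho(I_l)$. Summing over $I$ gives \eqref{eq:critical} for $\rho_\Lambda$ at length $Nh_k$.
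\end{proof}

\section{Error of the Aggregated Gradients}
In this appendix, $\nrm{\cdot}$ is either the norm $(\E\|\cdot\|^2)^{1/2}$ or the Euclidean norm on one fixed outcome.

\begin{lemma}\label{lem:error}
Let $\lambda$ be an admissible weighting of $I$, let $I'\subseteq I$, and let $\Lambda\ge1$. Suppose that, for all active $(i,t)$ with $t\in I$ and all $\ell'<\gamma_i^{(t)}$,
\begin{equation}\label{eq:noise}
\Nrm{\sum_{\ell<\ell'}(1-\eta\mu)^{\ell'-1-\ell}\n_i^{(t,\ell)}}\le s_i^{(t)}\sqrt{\Lambda(\gamma_i^{(t)}-1)},\qquad\text{and that}\qquad
\Nrm{\sum_{t\in I'}\sum_i\lambda_i^{(t)}\bar\n_i^{(t)}}\le\sqrt{2\Lambda V(\lambda)} .
\end{equation}
Then, with $m=\max_{t\in I}\nrm{\g_t}$,
\[
\Nrm{\sum_{t\in I'}\Big(\sum_i\lambda_i^{(t)}\dd_i^{(t)}-\lambda^{(t)}\g_t\Big)}\le\frac m4+4\sqrt{r_\Lambda(\lambda)} .
\]
For the mean-square norm, \eqref{eq:noise} always holds with $\Lambda=1$.
\end{lemma}
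\begin{proof}
The last claim follows from the orthogonality of martingale differences and \eqref{eq:coef}.

\emph{Local iterations.} Fix an active pair. Put $\g_{i,t}=\nabla F_i^{(t)}(\x^{(t)})$, $\nu_{i,t}=\eta\bar Ls_i^{(t)}(\Lambda(\gamma_i^{(t)}-1))^{1/2}$, and $D=\bar L\max_{\ell<\gamma_i^{(t)}}\nrm{\x_i^{(t,\ell)}-\x^{(t)}}$. Unrolling \eqref{eq:local} gives
\[
\x_i^{(t,\ell')}-\x^{(t)}=-\eta\sum_{\ell<\ell'}(1-\eta\mu)^{\ell'-1-\ell}\big(\nabla F_i^{(t)}(\x_i^{(t,\ell)})+\n_i^{(t,\ell)}\big).
\]
For $\ell'<\gamma_i^{(t)}$ the sum has at most $\gamma_{\max}-1$ terms, so $D\le\kappa(\nrm{\g_{i,t}}+D)+\nu_{i,t}$. Since $\kappa\le1/2$ and $\dd_i^{(t)}-\bar\n_i^{(t)}$ is a convex combination of the exact local gradients,
\begin{equation}\label{eq:localerr}
\nrm{\dd_i^{(t)}-\bar\n_i^{(t)}-\g_{i,t}}\le D\le2\kappa\nrm{\g_{i,t}}+2\nu_{i,t}.
\end{equation}

\emph{Dissimilarity.} Put $Z=\sqrt{\zeta_1-1}\,m+\sqrt{\zeta_2}$. Assumption~\ref{as:diss} gives $\sum_ip_i^{(t)}\nrm{\g_{i,t}-\g_t}^2\le Z^2$, where $\g_{i,t}$ is defined in the same way for dropouts. We have the identity
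\[
\sum_i\lambda_i^{(t)}\g_{i,t}-\lambda^{(t)}\g_t=\sum_i(\lambda_i^{(t)}-\lambda^{(t)}p_i^{(t)})(\g_{i,t}-\g_t).
\]
By Cauchy--Schwarz, this vector has norm at most $\chi^{(t)}Z$. Writing $\lambda_i^{(t)}\le\lambda^{(t)}p_i^{(t)}+|\lambda_i^{(t)}-\lambda^{(t)}p_i^{(t)}|$, we get in the same way
\[
\sum_i\lambda_i^{(t)}\nrm{\g_{i,t}}\le\lambda^{(t)}m+\sum_i\lambda_i^{(t)}\nrm{\g_{i,t}-\g_t}\le\lambda^{(t)}(m+Z)+\chi^{(t)}Z .
\]

\emph{Summation.} Write $\chi=\chi(\lambda)$. By these bounds, \eqref{eq:noise}, \eqref{eq:localerr} and Jensen's inequality, the norm in the statement is at most
\[
\sqrt{2\Lambda V(\lambda)}+\chi Z+2\kappa(m+Z+\chi Z)+2\Big(\sum_{t,i}\lambda_i^{(t)}\nu_{i,t}^2\Big)^{1/2}.
\]
By admissibility and \eqref{eq:step}, the coefficient of $m$ is at most $(1+2\kappa)/8+2\kappa\sqrt{2\zeta_1}\le17/128+\sqrt2/16<1/4$. The remaining terms are at most
\[
\sqrt2\sqrt{\Lambda V(\lambda)}+\tfrac{17}{16}\chi\sqrt{\zeta_2}+2\kappa\sqrt{\zeta_2}+2\Big(\sum_{t,i}\lambda_i^{(t)}\nu_{i,t}^2\Big)^{1/2}.
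\]
This is at most $4\sqrt{r_\Lambda(\lambda)}$ by Cauchy--Schwarz, because $2+(17/16)^2+4+4<16$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
Here $\nrm{\cdot}$ is the mean-square norm. For $I_j=\{t_-,\dots,t_+\}$, define
\[
\Phi_j=L\,\E\big[F^{(t_+)}(\x^{(t_++1)})-F^*\big]\ge0,\qquad b_j=B^{(t_+)}-B^{(t_--1)},
\]
with $\Phi_0=B^{(-1)}=0$. Put $\y=\x^{(t_-)}$ and $\varsigma^2=\E\sum_{t_-<t\le t_+}S^{(t)}(\y)$. Assumption~\ref{as:drift} and the definition of the slack give
\begin{equation}\label{eq:budget}
L\,\E[F^{(t)}(\y)-F^*]\le\Phi_{j-1}+b_j\quad(t\in I_j),\qquad
L\,\E[F^{(t_+)}(\y)-F^*]\le\Phi_{j-1}+b_j-\varsigma^2 .
\end{equation}

\emph{Idle windows.} The model stays at $\y$. By \eqref{eq:budget} and \eqref{eq:self},
\begin{equation}\label{eq:idle}
\Phi_j\le\Phi_{j-1}+b_j,\qquad M_j\le2(\Phi_{j-1}+b_j).
\end{equation}

\emph{Used windows.} Put $m=\sqrt{M_j}$, $r=r(\lambda_j)$, $\g=\nabla F^{(t_+)}(\y)$, $G=\nrm{\g}$, and $\hat\g=\sum_{t\in I_j}\sum_i\lambda_i^{(t)}\dd_i^{(t)}$. For $t\in I_j$, apply Lemma~\ref{lem:error} to $I'=\{t_-,\dots,t-1\}$. With \eqref{eq:agg}, it gives
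\[
L\nrm{\x^{(t)}-\y}\le\frac1{20}\Big(m+\frac m4+4\sqrt r\Big)=\frac m{16}+\frac{\sqrt r}5 .
\]
Smoothness and Lemma~\ref{lem:slack} at $\y$ then yield
\begin{equation}\label{eq:close}
\nrm{\g_t-\g}\le2\varsigma+\frac m{16}+\frac{\sqrt r}5\qquad(t\in I_j).
\end{equation}
Taking the round that attains $m$, and then using Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:m}
m\le\frac{16}{15}\Big(G+2\varsigma+\frac{\sqrt r}5\Big),\qquad m^2\le\frac32\big(G^2+16\varsigma^2+r\big).
\end{equation}
The numbers $\lambda^{(t)}$ are nonnegative and sum to one. Hence \eqref{eq:close}, Lemma~\ref{lem:error} with $I'=I_j$, and \eqref{eq:m} give
\[
\nrm{\hat\g-\g}\le2\varsigma+\frac{5m}{16}+\frac{21}5\sqrt r\le\frac G3+3\varsigma+5\sqrt r .
\]
Thus $\nrm{\hat\g-\g}^2\le G^2/3+27\varsigma^2+75r$. Since $\x^{(t_++1)}=\y-\hat\g/(20L)$, inequality \eqref{eq:descent} for $F^{(t_+)}$, together with \eqref{eq:budget} and \eqref{eq:m}, gives
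\begin{equation}\label{eq:used}
\Phi_j-\Phi_{j-1}-b_j\le-\frac{G^2}{60}-\frac{13}{40}\varsigma^2+\frac{15}8r\le-\frac{G^2+16\varsigma^2+r}{60}+2r\le-\frac{M_j}{90}+2r .
\end{equation}

Summing \eqref{eq:idle} and \eqref{eq:used} over the first $j$ windows shows that $\Phi_j+\frac1{90}\sum_{l\le j,\ I_l\text{ used}}M_l\le Q_j$. The first claim follows from $\Phi_j\ge0$. If $I_j$ is idle, then $\Phi_{j-1}+b_j\le Q_{j-1}+b_j=Q_j$, where $Q_0=0$. The second claim now follows from \eqref{eq:idle}.\hfill$\square$

\section{Proof of Corollary~\ref{cor:opt}}\label{app:cor}
Each used window $I$ has $r(\lambda)\le\rho(I)+\omega_{\max}$, and there are at most $T$ windows. For $I_j\subseteq\mathcal E_k$, \eqref{eq:critical} and \eqref{eq:geo} therefore give
\[
Q_j\le2\beta_k+2\Big(\sum_{l\le k}\beta_l+T\omega_{\max}\Big)\le8\beta_k .
\]
The epoch has one idle window, and all its windows have at most $h_k$ rounds. By Theorem~\ref{thm:general}, it contributes at most $h_k(90+2)\cdot8\beta_k=736h_k\beta_k$ to $\E[\mathsf{Reg}]$.

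Without dropouts, every weighting of the form $\lambda_i^{(t)}=\lambda^{(t)}p_i^{(t)}$ has $\chi=0$ and $V=\sum_t(\lambda^{(t)})^2\sigma_t^2$. Choosing $\lambda^{(t)}\propto\sigma_t^{-2}$ proves the bound on $\rho(I)$. If some $\sigma_t=0$, we put all the weight on that round and read the bound as zero. Choosing $\lambda^{(t)}=1/h$ shows that \eqref{eq:critical} holds once $h^2\beta_k\ge\sum_{t\in\mathcal E_k}\sigma_t^2$. Rounding $h$ up to a power of two gives the first inequality in \eqref{eq:closed}. The second follows from Cauchy--Schwarz and $\sum_k\beta_k\le2B$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The first step spreads a global gradient of size $\varepsilon$ over the DPUs so that it is hard to detect during a window.

\begin{lemma}[Hard-to-Detect Gradients]\label{lem:dual}
Let $u$ be finite with $0<u\le\rho(I)$, and let $\varepsilon=\sqrt u/32$. There are numbers $e_i^{(t)}\ge0$ such that, for every $t\in I$,
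\begin{equation}\label{eq:e1}
\sum_ip_i^{(t)}e_i^{(t)}=\varepsilon,\qquad\sum_ip_i^{(t)}(e_i^{(t)}-\varepsilon)^2\le64(\zeta_1-1)\varepsilon^2+\zeta_2 .
\end{equation}
Moreover, $e_i^{(t)}=0$ on active pairs with $s_i^{(t)}=0$, and the sum over the other active pairs satisfies
\begin{equation}\label{eq:e2}
\sum_{t\in I}\sum_i\gamma_i^{(t)}(e_i^{(t)})^2/(s_i^{(t)})^2\le1/16 .
\end{equation}
\end{lemma}
\begin{proof}
If $I$ has no active pair, take $e_i^{(t)}=\varepsilon$. Otherwise put $Z^2=(\zeta_1-1)u+\zeta_2$. Every weighting of $I$ satisfies
\begin{equation}\label{eq:primal}
\sqrt{V(\lambda)}+Z\chi(\lambda)\ge\sqrt u/8=4\varepsilon .
\end{equation}
Indeed, the left side is at least $\sqrt{\rho(I)}$ if $\lambda$ is admissible. If it is not, then $Z\chi(\lambda)\ge\sqrt{(\zeta_1-1)u}\,\chi(\lambda)>\sqrt u/8$.

Let $\mathcal Y$ be the compact convex set of pairs $(\theta,y)$ defined as follows. The vector $\theta$ is indexed by the active pairs and has Euclidean norm at most one. The vector $y$ is indexed by all pairs, and for each $t\in I$ it satisfies $\sum_ip_i^{(t)}y_i^{(t)}=0$ and $\sum_ip_i^{(t)}(y_i^{(t)})^2\le Z^2$. The left side of \eqref{eq:primal} equals
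\[
\max_{(\theta,y)\in\mathcal Y}\ \sum_{(i,t)\text{ active}}\lambda_i^{(t)}\Big(\sqrt{v_i^{(t)}}\,\theta_i^{(t)}+y_i^{(t)}\Big).
\]
For the $y$ part, note that $\sum_i\lambda_i^{(t)}y_i^{(t)}=\sum_i(\lambda_i^{(t)}-\lambda^{(t)}p_i^{(t)})y_i^{(t)}\le Z\chi^{(t)}$. Equality holds for a suitable multiple of $\lambda_i^{(t)}/p_i^{(t)}-\lambda^{(t)}$.

The weightings form a simplex and the expression is bilinear. By the minimax theorem, some $(\theta,y)\in\mathcal Y$ has $(v_i^{(t)})^{1/2}\theta_i^{(t)}+y_i^{(t)}\ge4\varepsilon$ on all active pairs.

Put $\tilde e_i^{(t)}=\max\{0,4\varepsilon-y_i^{(t)}\}$ for all pairs. On active pairs, $\tilde e_i^{(t)}\le(v_i^{(t)})^{1/2}|\theta_i^{(t)}|$. Under the distribution $p^{(t)}$, the mean of $\tilde e^{(t)}$ is at least $4\varepsilon$. Its variance is at most $Z^2$, since a $1$-Lipschitz map does not increase variance. Rescale $\tilde e^{(t)}$ in each round to have mean $\varepsilon$, and call the result $e^{(t)}$. The scaling factor is at most $1/4$. Hence the variance is at most $Z^2/16=64(\zeta_1-1)\varepsilon^2+\zeta_2/16$, and $e_i^{(t)}\le(v_i^{(t)})^{1/2}|\theta_i^{(t)}|/4$ on active pairs. All claims follow.
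\end{proof}

\subsection{Test Windows and the Drift Budget}
Suppose $h_k\ge2$. By minimality of $h_k$, the inner windows of length $h_k/2$ in $\mathcal E_k$ have total resolution above $\beta_k$. Choose finite levels $0\le u_I\le\rho(I)$ on them with sum $\beta_k$. Call those with $u_I>0$ \emph{test windows}, and take $\varepsilon_I$ and $e_i^{(t)}$ from Lemma~\ref{lem:dual}.

If $h_k=1$, take the first round of $\mathcal E_k$ as a \emph{special} test window, with $u_I=\beta_k$ and $e_i^{(t)}=\varepsilon_I=\sqrt{u_I}/32$. Property \eqref{eq:e1} holds there too.

Both constructions start at $\x^{(0)}=0$, which is no loss of generality, and have global losses
\[
F^{(t)}=c^{(t)}+H+\psi_I\quad(t\in I),\qquad c^{(t)}=\frac1L\Big(B^{(t)}-12\sum_{I':\,\min I'\le t}\varepsilon_{I'}^2\Big).
\]
The sum is over test windows. The function $H\ge0$ is fixed and has $H(0)=0$, and $0\le\psi_I\le12\varepsilon_I^2/L$. Outside the test windows, all local losses equal $c^{(t)}+H$. Exact gradients are returned there and in the special windows.

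By \eqref{eq:geo}, $c^{(t)}\ge0$, so $F^{(t)}\ge0$. The function $F^{(t)}-H-B^{(t)}/L$ is nonpositive. It is also pointwise nonincreasing in $t$: entering a test window changes it by $\psi_I-12\varepsilon_I^2/L\le0$, and leaving one changes it by $-\psi_I\le0$. Thus Assumption~\ref{as:drift} holds with $F^*=0$.

Each $\psi_I$ will depend on a hidden variable, drawn independently for each test window. We will show that, on average over these variables,
\begin{equation}\label{eq:goal}
\E\|\g_t\|^2\ge\varepsilon_I^2/4\qquad(t\in I).
\end{equation}
It follows that $\E[\mathsf{Reg}]\ge\sum_I|I|u_I/4096\ge\sum_kh_k\beta_k/8192$. Some fixed value of the hidden variables then gives the required instance. From now on, fix $I$ and write $\varepsilon=\varepsilon_I$.

\subsection{Proof of Part (i)}
\emph{Losses.} Let $\alpha=P^{-1/4}$, and draw $\w$ uniformly from $\{\pm P^{-1/2}\}^P$. Define
\[
z(\x)=\alpha\sum_{l=1}^Pw_l\sin(x_l/\alpha).
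\]
Then $\|\nabla z\|\le1$ and $\nabla z(0)=\w$. The Hessian of $z$ is diagonal, with norm at most $P^{-1/2}/\alpha=\alpha$.

Put $b=4\varepsilon/L$. Define $\phi$ by $\phi(0)=0$ and $\phi'(y)=\min\{1,\max\{0,2-|y|/b\}\}$. Then $|\phi|\le6\varepsilon/L$, and $\phi'$ is $(1/b)$-Lipschitz and equals one on $[-b,b]$. Set
\[
H(\x)=\frac L4\|\x\|^2,\qquad\psi_I=\frac{6\varepsilon^2}L+\varepsilon\,\phi\circ z,\qquad F_i^{(t)}=F^{(t)}+(e_i^{(t)}-\varepsilon)z .
\]
By \eqref{eq:e1} with $\zeta_1=1$, the local losses average to $F^{(t)}$ and satisfy Assumption~\ref{as:diss}. Their gradients have Lipschitz constant at most $L/2+\varepsilon/b+(\varepsilon+|e_i^{(t)}-\varepsilon|)\alpha$. Since $\varepsilon/b=L/4$, this is at most $L$ for large $P$.

\emph{Stochastic gradients.} Consider a request at $\x$ in a window that is not special, and abbreviate $e=e_i^{(t)}$ and $s=s_i^{(t)}$. If $|z(\x)|>b$, return the exact gradient. Otherwise the gradient is $L\x/2+e\nabla z(\x)$, and we return
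\[
\frac L2\x+\frac{\xi}{q}\,e\nabla z(\x),\qquad\xi\sim\mathrm{Bernoulli}(q),\qquad q=\frac{e^2}{e^2+s^2},
\]
with an independent $\xi$ for each permitted request. If $e=0$, we set $\xi=0$ and omit the second term. The answer is unbiased, with variance at most $e^2(1-q)/q=s^2$. By \eqref{eq:e2}, all the variables $\xi$ of the window vanish with probability at least $15/16$.

\emph{The direction stays hidden.} Consider a reference run with the same history before $I$ and the same internal randomness, in which every request $\x$ during $I$ is answered by $L\x/2$. Its requests and models during $I$ are independent of $\w$. For fixed $\x$, we have $\E z(\x)^2\le\alpha^2$ and $\E\langle\w,\x\rangle^2=\alpha^4\|\x\|^2$. By Chebyshev's inequality, the conditions
\begin{equation}\label{eq:hidden}
|z(\x)|\le b,\qquad|\langle\w,\x\rangle|\le\alpha\|\x\|
\end{equation}
fail with probability at most $\alpha^2(1+b^{-2})$. The number of requests and models is bounded in terms of the schedule alone. So, for large $P$, with probability at least $1/2$ all the $\xi$ vanish and \eqref{eq:hidden} holds at every request and model of the reference run during $I$. On this event, induction over the requests shows that the true run agrees with the reference run throughout $I$. In a special window, the only model is fixed before any request in $I$, so it too satisfies \eqref{eq:hidden} with probability at least $1/2$.

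\emph{The gradient is large.} Let $\x$ satisfy \eqref{eq:hidden}, and put $A^2=L^2\|\x\|^2/4+\varepsilon^2$. Then $\nabla F^{(t)}(\x)=L\x/2+\varepsilon\nabla z(\x)$, and
\[
\|L\x/2+\varepsilon\w\|^2\ge A^2-\alpha L\varepsilon\|\x\|\ge(1-\alpha)A^2,\qquad\varepsilon\|\nabla z(\x)-\w\|\le\varepsilon\alpha\|\x\|\le\frac{2\varepsilon\alpha}LA .
\]
For large $P$, this gives $\|\nabla F^{(t)}(\x)\|\ge3A/4\ge3\varepsilon/4$. Hence $\E\|\g_t\|^2\ge9\varepsilon^2/32$, which proves \eqref{eq:goal}. We imposed finitely many lower bounds on $P$, and none depends on the method.

\subsection{Proof of Part (ii)}
Take $H=0$, and choose $\phi$ uniformly from $\{\sin,\cos\}$. Set
\[
\psi_I(x)=\frac{\varepsilon^2}L\big(1+\phi(Lx/\varepsilon)\big),\qquad F_i^{(t)}=c^{(t)}+\frac{e_i^{(t)}}\varepsilon\psi_I .
\]
The global loss has an $L$-Lipschitz gradient. By \eqref{eq:e1}, $0\le e_i^{(t)}/\varepsilon\le1/p_i^{(t)}$, which gives the stated $\bar L$. The local gradients are $e_i^{(t)}\phi'(Lx/\varepsilon)$, so \eqref{eq:e1} also gives Assumption~\ref{as:diss} with $1+64(\zeta_1-1)$ in place of $\zeta_1$.

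In a window that is not special, add independent $\mathcal N(0,(s_i^{(t)})^2/4)$ noise to each answer. Condition on the hidden variables of the other windows. At any point, the means of an answer under the two choices of $\phi$ differ by at most $\sqrt2e_i^{(t)}$. One request therefore contributes at most $4(e_i^{(t)}/s_i^{(t)})^2$ to the Kullback--Leibler divergence, and it contributes zero if $s_i^{(t)}=0$. By the chain rule and \eqref{eq:e2}, the two laws of $x^{(t)}$, for $t\in I$, have divergence at most $1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. In a special window, the two laws coincide. In both cases,
\[
\E\|\g_t\|^2=\frac{\varepsilon^2}2\Big(\E_{\sin}\big[\cos^2(Lx^{(t)}/\varepsilon)\big]+\E_{\cos}\big[\sin^2(Lx^{(t)}/\varepsilon)\big]\Big)\ge\frac{\varepsilon^2}2\Big(1-\frac12\Big),
\]
which is \eqref{eq:goal}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}
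We use the following inequality of Juditsky and Nemirovski, as stated in \cite[Lemma~2.3]{gl}. Let $\n_l$ be martingale differences in $\mathbb R^P$ with $\E[\exp(\|\n_l\|^2/c_l^2)\mid\text{past}]\le\exp(1)$ for deterministic $c_l$. Then, for $y\ge0$,
\[
\Pr\Big(\big\|\textstyle\sum_l\n_l\big\|>\sqrt2(1+y)\big(\sum_lc_l^2\big)^{1/2}\Big)\le\exp(-y^2/3).
\]
The weighting of each window is deterministic. There are at most $T^2$ windows and at most $\Gamma$ local partial sums. By \eqref{eq:coef} and a union bound, with probability at least $1-\delta$, condition \eqref{eq:noise} holds in the Euclidean norm with $I'=I=J$ for every window $J$ that has an admissible weighting. Fix such an outcome.

Put $S_0=0$, $S_t=S^{(t)}(\x^{(t)})$ for $t\ge1$, and $\varsigma_J^2=\sum_{t\in J}S_t$. Let $U$ be the set of update rounds, and let $J_t$ be the window used at $t\in U$. These windows are disjoint.

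\emph{Examined windows.} The model is constant on a window $J$ examined at round $t$. Lemma~\ref{lem:slack} gives $\|\g_{t'}-\g_t\|\le2\varsigma_J$ for $t'\in J$. With Lemma~\ref{lem:error}, we obtain
\begin{equation}\label{eq:test}
\|\hat\g_J-\g_t\|\le2\varsigma_J+\frac{\|\g_t\|+2\varsigma_J}4+4\sqrt{r_J}=\frac{\|\g_t\|}4+\frac52\varsigma_J+4\sqrt{r_J}.
\end{equation}

\emph{Updates.} For $J=J_t$, the trigger gives $4\sqrt{r_J}\le(\|\g_t\|+\|\hat\g_J-\g_t\|)/16$. Substituting in \eqref{eq:test},
\begin{equation}\label{eq:trigger}
\|\hat\g_{J_t}-\g_t\|\le\tfrac13\|\g_t\|+\tfrac83\varsigma_{J_t}.
\end{equation}
The square of the right side is at most $\|\g_t\|^2/3+15\varsigma_{J_t}^2$. By \eqref{eq:descent}, the update changes $LF^{(t)}$ by at most $-\|\g_t\|^2/60+3\varsigma_{J_t}^2/8$. Between rounds, $LF^{(t)}(\x^{(t)})=LF^{(t-1)}(\x^{(t)})+L\Delta^{(t)}-S_t$. Summing, and using the disjointness of the $J_t$, we get for every $t$
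\begin{equation}\label{eq:tele}
L\big(F^{(t)}(\x^{(t+1)})-F^*\big)+\frac58\sum_{t'\le t}S_{t'}+\frac1{60}\sum_{t'\in U,\ t'\le t}\|\g_{t'}\|^2\le B^{(t)}.
\end{equation}
By Assumption~\ref{as:drift}, it follows that $L(F^{(t)}(\x^{(t)})-F^*)\le B^{(t)}$. Thus $\|\g_t\|^2\le2B^{(t)}$ by \eqref{eq:self}.

\emph{Comparison with the critical windows.} Let $I$ be an inner window of length $h_{k,\Lambda}$ in $\mathcal E_k$, and put $m_I=\max_{t\in I}\|\g_t\|$. Since $\rho_\Lambda(I)<\infty$, the window has an admissible weighting, and $r_I\le\rho_\Lambda(I)+\Lambda\omega_{\max}$.

If $I\cap U=\emptyset$, then $I$ was examined at its last round $t$, and $\|\hat\g_I\|\le64\sqrt{r_I}$. By \eqref{eq:test}, $\frac34\|\g_t\|\le68\sqrt{r_I}+\frac52\varsigma_I$. Hence $m_I\le\|\g_t\|+2\varsigma_I\le91\sqrt{r_I}+6\varsigma_I$.

Now suppose $I\cap U\ne\emptyset$, and let $t\in I$. If $I$ contains an update round at or after $t$, let $t'$ be the first. The model is constant from round $t$ to round $t'$, so $\|\g_t\|\le\|\g_{t'}\|+2\varsigma_I$. Otherwise let $t'<t$ be the last update round in $I$. The model is constant from round $t'+1$ to round $t$. Lemma~\ref{lem:slack}, smoothness and \eqref{eq:trigger} give
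\[
\|\g_t\|\le\|\nabla F^{(t')}(\x^{(t'+1)})\|+2\varsigma_I\le\|\g_{t'}\|+\frac{\|\hat\g_{J_{t'}}\|}{20}+2\varsigma_I\le2\|\g_{t'}\|+\varsigma_{J_{t'}}+2\varsigma_I .
\]

In all cases, for an absolute constant $C_1$,
\[
m_I^2\le C_1\Big(r_I+\varsigma_I^2+\sum_{t'\in U\cap I}\big(\|\g_{t'}\|^2+\varsigma_{J_{t'}}^2\big)\Big).
\]
Sum over the inner windows of $\mathcal E_k$, of which there are at most $|\mathcal E_k|/h_{k,\Lambda}$. By \eqref{eq:critical} for $\rho_\Lambda$, by \eqref{eq:tele} at the last round of $\mathcal E_k$, and by \eqref{eq:geo}, there is an absolute constant $C_2$ with
\[
\sum_{I\text{ inner}}|I|\,m_I^2\le C_2\big(h_{k,\Lambda}\beta_k+|\mathcal E_k|\Lambda\omega_{\max}\big).
\]
The last window of the epoch contributes at most $4h_{k,\Lambda}\beta_k$, because $\|\g_t\|^2\le2B^{(t)}\le4\beta_k$. Summing over $k$ and applying Lemma~\ref{lem:scale} completes the proof.\hfill$\square$

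\end{document}
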